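# Random Arithmetic Circuits can be Reconstructed Efficiently from Floating-Point Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm that reconstructs a random arithmetic circuit, of unrestricted depth and fan-out, from floating-point values of its output at complex points chosen by the algorithm.

Specifically, we consider circuits in Ostrowski's normal form, where each of $s$ gates multiplies two affine combinations of the $n$ variables and the earlier gates. Every circuit with $s$ multiplications can be written in this form. Suppose the coefficients are drawn uniformly from a set $S$ of $h$-bit integers. For all but a $(3s+1)/|S|$ fraction of the circuits, the algorithm finds a circuit that computes the same polynomial exactly and has the minimum possible number of multiplications. It uses $(nsh)^{O(1)}$ bit operations, although the polynomial has degree $2^s$.

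This follows from a worst-case theorem. Every complex circuit in normal form whose coefficients are at most $2^h$ in modulus, and whose $2s+1$ leading coefficients are at least $2^{-h}$, can be approximated to any precision in polynomial time from such evaluations. In particular, approximate circuit reconstruction has polynomial smoothed complexity in this model. The results concern circuits that attain the degree bound $2^s$, and they do not apply over finite fields.

## 1 Introduction

How many multiplications are needed to compute a polynomial $f$, and can a circuit attaining this number be found by evaluating $f$? This is the reconstruction problem for arithmetic circuits. Very restricted versions of it are already NP-hard [Hås90], so it is natural to ask about random instances.

Gupta, Kayal and Qiao [GKQ14] answered the average-case question for *formulas*. They chose a normal form that can express every formula, drew its coefficients at random, and reconstructed the result in polynomial time. We carry out the same program for general *circuits*. The new obstacle is that a circuit reuses its gates, so its degree is typically exponential in its size. We cannot afford to interpolate even its restriction to one line, let alone compute the singular locus on which [GKQ14] relies.

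**Previous works.** Algorithms for random or nondegenerate instances are also known for multilinear formulas [GKL11], low-width branching programs [KNS19], sums of powers of low-degree polynomials [GKS20, CGK+24], and formulas of arbitrary shape whose leaves are linearly independent [GST23]. There are recent worst-case algorithms for sums of high powers [ST26, KST26]. In these settings the running time is allowed to grow at least linearly with the degree. Time polynomial in the logarithm of the degree is known for sparse polynomials, given suitable access to them [GS09].

Related models are studied as polynomial neural networks. There are identifiability theorems for deep and residual networks [UBDC25, DMK26], and a query algorithm for input-convex layered networks [TCDF26]. Jarlebring and Lorentzon [JL25] study the redundancies of the normal form below in one variable, and the dimension of the set of polynomials it computes. We know of no earlier reconstruction algorithm for this normal form that runs in time $2^{o(s)}$.

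**Circuits in normal form.** Following Ostrowski [Ost54] (see also [BCS97]), we count the nonscalar multiplications of a division-free circuit. Write $X=X_1$ and $\mathbf Y=(X_2,\dots,X_n)$. A circuit in *Ostrowski normal form* (an ONF circuit) with $s\ge1$ multiplications is a sequence
$$g_0=X,\qquad g_{j+1}=A_j\cdot B_j\quad(0\le j<s),$$
where $A_j$ and $B_j$ are linear combinations of $1,\mathbf Y,g_0,\dots,g_j$. Its output $f$ is a linear combination of $1,\mathbf Y,g_0,\dots,g_s$. Listing the multiplications of any circuit in topological order puts it in this form, with no increase in $s$.

The *leading coefficients* are the coefficients $\alpha_j,\beta_j$ of $g_j$ in $A_j,B_j$, and the coefficient $\gamma$ of $g_s$ in $f$. We always have $\deg f\le2^s$, and $\deg_Xf=2^s$ exactly when all $2s+1$ leading coefficients are nonzero. We call the circuit *$h$-bounded* if all its coefficients have modulus at most $2^h$ and its leading coefficients have modulus at least $2^{-h}$.

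**The blackbox.** An exact value of $f$ usually has exponentially many digits, so a polynomial-time algorithm can read only part of it. A *numerical blackbox* takes a point $\mathbf x\in\mathbb Q(\mathrm i)^n$ and a precision $p$ in unary. It returns a complex floating-point number $\tilde f$, with its exponent written in binary, such that
$$|\tilde f-f(\mathbf x)|\le2^{-p}\max(1,|f(\mathbf x)|).$$
Within this tolerance the errors may be adversarial. Running times count bit operations.

**Our contribution.** A random circuit can be recovered exactly.

**Theorem 1.** *Let $S$ be a set of integers of modulus at most $2^h$. There is a randomized algorithm, running in time $(nsh)^{O(1)}$, for which the following holds for all but a $(3s+1)/|S|$ fraction of the $n$-variate ONF circuits with $s$ multiplications and coefficients in $S$. Given $n,s,h$ and a numerical blackbox for the output $f$, with probability at least $9/10$ it returns an ONF circuit over $\mathbb Q$ with $s$ multiplications that computes $f$ exactly. No division-free circuit computes $f$ with fewer nonscalar multiplications.*

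For approximate recovery, boundedness suffices and the instance need not be random.

**Theorem 2.** *There is a randomized algorithm that takes $n,s,h,p$ and a numerical blackbox for the output $f$ of any $h$-bounded complex ONF circuit with $s$ multiplications, and runs in time $(nshp)^{O(1)}$. With probability at least $9/10$ it returns a circuit over $\mathbb Q(\mathrm i)$ of total size $O(s(n+s)^2)$ whose output $\hat f$ satisfies*
$$|\hat f(\mathbf x)-f(\mathbf x)|\le2^{-p}\max(1,|f(\mathbf x)|)\qquad\text{for all }\mathbf x\in\mathbb C^n\text{ with }\|\mathbf x\|_\infty\le2^p.$$

**Corollary 3 (Smoothed complexity).** *Take any ONF circuit, of any degree, with coefficients of modulus at most $2^h$. Add an independent Gaussian of standard deviation $\epsilon\le1$ to every coefficient, including the zero ones. With probability at least $1-\delta$ over the noise, the conclusion of Theorem 2 holds for the perturbed circuit, with running time polynomial in $n,s,h,p$ and $\log(1/\epsilon\delta)$.*

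*Proof.* A perturbed coefficient has modulus below $t$ with probability at most $t/\epsilon$. By the Gaussian tail bound and a union bound, the perturbed circuit is $h'$-bounded with probability at least $1-\delta$, for some $h'=O(h+\log(ns/\epsilon\delta))$. □

**Remark 4.**

1. **Little randomness is needed.** The proof of Theorem 1 uses randomness only in the leading coefficients and in $s$ constant terms. An adversary may fix all other coefficients in advance. If the leading coefficients are $\pm1$, exact recovery is possible for every integer circuit (Remark 16).
2. **The blackbox has no hidden power.** Anyone who knows an $h$-bounded rational circuit can answer its queries in polynomial time (Section 4.1).
3. **Unit-cost arithmetic.** In [GKQ14] the blackbox is exact and field operations have unit cost. If we also allow comparisons of real and imaginary parts, an exact value can be converted to floating point by repeated squaring and binary search. So our theorems also hold in that model.

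### 1.1 Discussion

As with any average-case result, the distribution matters. Ours puts independent coefficients into the standard parametrization of all circuits with $s$ multiplications. Like the distribution in [GKQ14], it produces polynomials that attain their formal degree, and the algorithm depends on this. Our theorems say nothing about a large circuit that computes a polynomial of small degree. Corollary 3 recovers the perturbation of such a circuit, which has degree $2^s$. The algorithm also makes essential use of absolute values and complex queries.

There is no restriction relating $s$ and $n$. The case $n=1$ already contains the main difficulty.

## 2 Basic Idea and Approach

Suppose first that $n=1$. By completing squares and rescaling, we rewrite the circuit as a *chain*
$$v_0=z+\theta_1,\qquad v_{j+1}=v_j^2+E_j(v_0,\dots,v_{j-1}),\qquad f=v_s,$$
where each $E_j$ is multilinear of degree at most two. This is in the spirit of the approximate roots of Abhyankar and Moh [AM73], which also underlie polynomial decomposition [KL89]. If all coefficients of $f$ were available, the chain could be read off in time $2^{O(s)}$. To reach time $s^{O(1)}$ we must answer four questions.

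- **(Q1) Where should we query?** At a large point $z$, a coefficient in gate $j$ affects only digits of $f(z)$ beyond position roughly $2^j\log|z|$.
- **(Q2) How do we find those points?** They will be solutions of equations of exponential degree.
- **(Q3) Do the answers determine the coefficients stably?** The usual separation bounds for polynomials of degree $2^s$ are doubly exponentially small.
- **(Q4) How do we keep errors from accumulating?** Losing a constant fraction of the correct digits at each gate would be fatal.

**Tackling Q1.** We learn the gates from the bottom up. At stage $J$ we query where $|v_J|\approx T$, for a fixed number $T$ with polynomially many digits. There the first $J$ gates all affect digits that we can afford to read. The later gates are almost pure squarings, so a suitable root of $f$ approximates $v_J$.

**Tackling Q2.** We follow a random external ray of our current model from infinity to the required level curve. This combines Smale's path lifting [Sma81, KMS09] with a device used for drawing rays in complex dynamics [Kaw09]: at each height we use only as many gates as keep the numbers short.

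**Tackling Q3.** The derivatives of $v_J$ with respect to the coefficients of the chain have pairwise distinct degrees. Together with Jensen's formula, this shows that the Jacobian determinant at the endpoints of random rays has nonnegative expected logarithm. This holds for *every* chain, which is why Theorem 2 is a worst-case statement.

**Tackling Q4.** A scaling symmetry makes the conditioning bound independent of $T$. At each stage we refit all coefficients found so far, using two Newton-type corrections. This restores the accuracy lost in passing from one stage to the next.

For $n>1$ we reconstruct on $O(n^2)$ parallel lines and interpolate, an instance of the project-and-lift method [Kal85, GKQ14]. For integer circuits we then round to exact coefficients and factor each gate.

**Organization.** Section 3 derives the chain form. Section 4 proves the analytic lemmas, Section 5 gives the univariate algorithm, and Section 6 proves Theorems 1 and 2.

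## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm and its operator norm. Each occurrence of $\mathrm{poly}$ denotes a fixed polynomial. Besides Cauchy's estimates, we use two classical facts.

- **Jensen's formula.** For $a\in\mathbb C$, we have $\frac1{2\pi}\int_0^{2\pi}\log|a-\exp(\mathrm i\varphi)|\,d\varphi=\log\max(1,|a|)\ge0$.
- **Koebe's theorem.** If $\Phi$ is holomorphic and injective on the disc of radius $r$ about $\zeta$, its image contains the disc of radius $r|\Phi'(\zeta)|/4$ about $\Phi(\zeta)$.

### 3.2 From circuits to chains

Fix an $h$-bounded circuit. Put $\lambda_j=\alpha_j\beta_j$ and $V_j=\mathrm{span}(1,\mathbf Y,g_0,\dots,g_j)$ for $j\ge-1$. A polynomial in $\mathbf Y$ and further arguments is *reduced* if it has total degree at most two and is multilinear in the further arguments.

**Lemma 5.** *There are polynomials $u_0,\dots,u_s$ with $u_j-g_j\in V_{j-1}$ such that*
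$$u_0=X+\tilde E_{-1}(\mathbf Y),\qquad u_{j+1}=\lambda_ju_j^2+\tilde E_j(\mathbf Y,u_0,\dots,u_{j-1}),\qquad f=\gamma u_s.\tag{1}$$
*Here $\tilde E_{-1}$ is affine and the other $\tilde E_j$ are reduced. Their coefficients have modulus at most $2^{\mathrm{poly}(n,s,h)}$. For an integer circuit they are rationals of bit length $\mathrm{poly}(n,s,h)$.*

*Proof.* For $j<s$ let
$$w_j=\tfrac12(A_j/\alpha_j+B_j/\beta_j),\qquad C_j=\tfrac12(A_j/\alpha_j-B_j/\beta_j),$$
and let $w_s=f/\gamma$. Both $w_j-g_j$ and $C_j$ lie in $V_{j-1}$. Hence $(1,\mathbf Y,w_0,\dots,w_j)$ is a basis of $V_j$, obtained by a unitriangular change of basis. With $D_j=w_{j+1}-g_{j+1}\in V_j$, the identity $g_{j+1}=\lambda_j(w_j^2-C_j^2)$ becomes
$$w_j^2=C_j^2+(w_{j+1}-D_j)/\lambda_j.$$
Expand the right side in the new basis. It contains squares $w_k^2$ only for $k<j$, so these equations form a unitriangular linear system for $w_0^2,\dots,w_{s-1}^2$. Solving it gives
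$$w_{j+1}=\lambda_jw_j^2+\mu_jw_j+(\text{a reduced polynomial in }\mathbf Y,w_0,\dots,w_{j-1}),$$
where
$$\mu_0=d_0,\qquad\mu_j=d_j-\lambda_jc_j^2/\lambda_{j-1}\quad(j\ge1).\tag{2}$$
Here $d_j$ is the coefficient of $g_j$ in $w_{j+1}$, and $c_j$ is the coefficient of $g_{j-1}$ in $C_j$. Put $u_j=w_j+\mu_j/(2\lambda_j)$ for $j<s$, and $u_s=w_s$. Shifting arguments by constants keeps a polynomial reduced, so (1) follows.

The construction consists of two inversions of unitriangular matrices of polynomial order, and a constant number of rounds of substitution and of division by leading coefficients. Each of these preserves bounds of the form $2^{\mathrm{poly}}$ on moduli and, over $\mathbb Q$, polynomial bounds on bit length. □

The products $\prod_{k\in I}u_k$ have distinct degrees $\sum_{k\in I}2^k$ in $X$, so they are linearly independent over $\mathbb C[\mathbf Y]$. Hence **reduced expressions in the $u_k$ are unique**.

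Next we remove the factors $\lambda_j$. Call $\sigma$ *admissible* if $\sigma^{2^s}$ is the coefficient of $X^{2^s}$ in $f$. For such a $\sigma$, put
$$\sigma_0=\sigma,\qquad\sigma_{j+1}=\sigma_j^2/\lambda_j,\qquad v_j=\sigma_ju_j.$$
Then
$$v_0=\sigma X+E_{-1}(\mathbf Y),\qquad v_{j+1}=v_j^2+E_j(\mathbf Y,v_0,\dots,v_{j-1}),\qquad f=v_s,\tag{3}$$
with $E_{-1}$ affine and the other $E_j$ reduced. The last equation holds because $v_s$ and $f$ are multiples of $u_s$ with the same leading coefficient. In particular $\sigma_s=\gamma$. Downward induction using $|\sigma_j|^2=|\sigma_{j+1}\lambda_j|$ gives $2^{-2h}\le|\sigma_j|\le2^{2h}$. So all coefficients in (3) have modulus at most $2^{\mathrm{poly}(n,s,h)}$.

### 3.3 Chains and their weights

Fixing $\mathbf Y$ in (3) and putting $z=\sigma X$ gives an instance of the following.

**Definition 6.** The *chain* with parameters $\theta=(\theta_e)$ is the sequence of polynomials $v_j(z;\theta)$, $0\le j\le s$, given by
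$$v_0=z+\theta_1,\qquad v_{j+1}=v_j^2+E_j,\qquad E_j=\sum_{I\subseteq\{0,\dots,j-1\},\ |I|\le2}\theta_{e(j,I)}\prod_{k\in I}v_k,$$
where $e(j,I)=2^{j+1}-\sum_{k\in I}2^k$. We call $e$ the *weight* of $\theta_e$.

Since $2^j<e(j,I)\le2^{j+1}$, different parameters have different weights. The polynomial $v_J$ is monic of degree $2^J$ and depends only on the parameters of weight at most $2^J$. There are $m_J\le(s+1)^3$ of these.

For $\rho>0$ define $\theta^\rho$ by $\theta^\rho_e=\rho^{-e}\theta_e$. Induction on $j$ gives the scaling identity
$$v_j(z;\theta^\rho)=\rho^{-2^j}\,v_j(\rho z;\theta).\tag{4}$$

## 4 Explicit versions of some concepts from complex dynamics

Throughout this section $\|\theta\|\le R$, where $R\ge2$. Put
$$\Lambda=(s+1)^2R,\qquad K=2\Lambda,\qquad H=2K^{s+1},\qquad\Gamma=2H(7\Lambda H^2)^s.$$
All of these are $2^{\mathrm{poly}(s,\log R)}$. At a point $z$, let $M_j=\max(2,|v_0|,\dots,|v_j|)$, with $M_{-1}=2$. Note that $|E_j|\le\Lambda M_{j-1}^2$.

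### 4.1 Escape and stability

**Lemma 7 (Escape).**

*(a) We have $M_j\le\max(H,|v_j|)$. For $j<s$ we also have $M_j^2\le\max(H^2,2|v_{j+1}|)$.*

*(b) For $j\le k\le s$, on the set where $|v_j|>H^2$, we have $v_k=(v_j\exp\xi)^{2^{k-j}}$ for a holomorphic function $\xi$ with $|\xi|\le4\Lambda/|v_j|$.*

*Proof.* Call $j$ *dominant* if $|v_j|\ge KM_{j-1}$. In that case $M_j=|v_j|\ge2K$. If also $j<s$, then $|E_j|\le|v_j|^2/2$, so
$$|v_{j+1}|\ge|v_j|^2/2\ge KM_j,$$
and $j+1$ is dominant too. Hence if $j$ is not dominant, no earlier index is, and $M_j\le2K^{j+1}\le H$. The two cases give (a).

In (b) the index $j$ is dominant, so $|v_l|$ increases for $l\ge j$. By (a), $|E_l|\le2\Lambda|v_l|$ for these $l$. Thus $v_{l+1}=v_l^2(1+\varepsilon_l)$ with $|\varepsilon_l|\le2\Lambda/|v_j|\le1/2$. Take $\xi=\sum_{l=j}^{k-1}2^{j-l-1}\log(1+\varepsilon_l)$. □

**Lemma 8 (Stability).** *Let $\eta\le1/\Gamma$. Suppose the numbers $\tilde v_0,\dots,\tilde v_s$, with running maxima $\tilde M_j$ defined as above, satisfy*
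$$|\tilde v_0-v_0|\le\eta M_0,\qquad|\tilde v_{j+1}-\tilde v_j^2-E_j(\tilde v_0,\dots,\tilde v_{j-1})|\le\eta\tilde M_j^2.$$
*Then $|\tilde v_j-v_j|\le\Gamma\eta\max(1,|v_j|)$ for all $j$.*

*Proof.* Let $a_j=\max_{k\le j}|\tilde v_k-v_k|/M_j$. If $a_j\le1$, then $\tilde M_j\le2M_j$, and each monomial of degree at most two in $v_0,\dots,v_j$ changes by at most $3a_jM_j^2$. Hence
$$|\tilde v_{j+1}-v_{j+1}|\le6\Lambda(a_j+\eta)M_j^2.$$
By Lemma 7(a), $M_j^2\le H^2M_{j+1}$. So $a_{j+1}+\eta\le7\Lambda H^2(a_j+\eta)$, and by induction $a_j\le\Gamma\eta/H\le1$. Finally, $M_j\le H\max(1,|v_j|)$. □

The lemma covers a change of $z$ by $\eta$ together with a change of each parameter by $\eta/(s+1)^2$. It also covers floating-point evaluation with polynomially many digits. With Lemma 5, this justifies Remark 4(2).

**Corollary 9.** *If $|v_J(z;\theta)|\le1$, then all first and second partial derivatives of $v_J$ have modulus at most $2^{\mathrm{poly}(s,\log R)}$ on the polydisc of radius $1/(2(s+1)^2\Gamma)$ about $(z,\theta)$.*

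*Proof.* By Lemma 8, $|v_J|\le2$ on the polydisc of twice this radius. Apply Cauchy's estimates. □

### 4.2 Sampling a level curve

Let $\mathcal H_J(\theta)$ be the following distribution, which is the harmonic measure of the curve $|v_J|=1$ seen from infinity. Choose $\varphi$ uniformly in $[0,2\pi)$, and then choose uniformly one of the $2^J$ solutions of $v_J(z;\theta)=\exp(\mathrm i\varphi)$.

**Lemma 10 (Sampling).** *Given $\theta$ over $\mathbb Q(\mathrm i)$, $J\le s$, $t$ and $\delta\in(0,1)$, a randomized algorithm outputs a point that, with probability at least $1-\delta$, lies within $2^{-t}$ of a random variable $z^*$ with law $\mathcal H_J(\theta)$. Its running time is polynomial in $s,\log R,t,1/\delta$ and the bit length of $\theta$.*

*Proof.* **Rays.** Near infinity, $v_j^{1/2^j}$ has an invertible branch of the form $z+O(1)$. So for large $\operatorname{Re}\zeta$ there is a holomorphic function $\Phi_j$, of period $2\pi\mathrm i2^j$, with
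$$v_j(\Phi_j(\zeta))=\exp\zeta,\qquad\Phi_j(\zeta)\sim\exp(\zeta/2^j)\quad\text{as }\operatorname{Re}\zeta\to\infty.$$
Continue $\Phi_j$ leftwards along a line $\operatorname{Im}\zeta=\tau$. Since $v_j$ is a proper map, this is possible along the whole line unless the image curve runs into a critical point of $v_j$. In that case call $\tau$ *blocked*.

At a critical point of multiplicity $k$ with nonzero critical value, there are $k+1$ arcs along which $v_j$ moves radially outwards. A blocked curve reaches its first critical point along one of these arcs. By uniqueness of lifts, the arc determines $\tau$ modulo $2\pi2^j$. The multiplicities sum to $2^j-1$, so each period contains fewer than $2^{j+1}$ blocked values.

Choose $\omega$ uniformly in $[0,2\pi)$. Put $\Delta=\delta/(s+1)$ and
$$\Sigma_j=\{\zeta:|\operatorname{Im}\zeta-2^j\omega|<\Delta\}.$$
The strip $\Sigma_j$ contains a blocked line with probability at most $2^{j+1}\cdot2\Delta/(2\pi2^j)<\Delta$. So with probability at least $1-\delta$ none of $\Sigma_0,\dots,\Sigma_J$ does. In that event each $\Phi_j$ extends holomorphically to $\Sigma_j$, because continuations along neighbouring lines agree. It is injective there, because $\exp$ is.

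Put $z^*=\Phi_J(\mathrm i2^J\omega)$, which is defined for all but finitely many $\omega$. With finitely many exceptions, the $2^J$ angles that share a value of $\exp(\mathrm i2^J\omega)$ give distinct lifts, and hence all the preimages of that value. So $z^*$ has law $\mathcal H_J(\theta)$. We now approximate $z^*$, assuming that no strip contains a blocked line.

**One Newton step.** Put $c=\Delta/10^4$. Let $\zeta$ lie on the centre line of $\Sigma_j$, and let $z=\Phi_j(\zeta')$ with $|\zeta'-\zeta|\le4c$. Then $\zeta-\zeta'$ is the principal logarithm of $\exp(\zeta)/v_j(z)$, so we can compute
$$z^+=z+(\zeta-\zeta')\frac{v_j(z)}{v_j'(z)}=z+(\zeta-\zeta')\Phi_j'(\zeta').$$
By Koebe's theorem, $\Phi_j^{-1}$ is defined on the disc of radius $\Delta|\Phi_j'(\zeta')|/8$ about $z$, and there it stays within $\Delta/2$ of $\zeta'$. Put $q=8|\zeta-\zeta'|/\Delta\le1/2$. Cauchy's estimates for the Taylor series of $\Phi_j^{-1}$ give
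$$|\Phi_j^{-1}(z^+)-\zeta|\le\frac\Delta2\cdot\frac{q^2}{1-q}\le\frac{64|\zeta-\zeta'|^2}{\Delta}\le\frac{|\zeta-\zeta'|}8.\tag{5}$$

**Changing level.** Let $L$ be the least integer with $\exp(L-1)\ge H^2+8\Lambda/c$. For $j<J$, consider the half-strip $\operatorname{Re}\zeta>L-1$, $|\operatorname{Im}\zeta-2^j\omega|<\Delta/4$. On it Lemma 7(b) gives
$$v_{j+1}(\Phi_j(\zeta))=\exp(2\zeta+2\xi),\qquad|2\xi|\le8\Lambda\exp(-\operatorname{Re}\zeta)\le c.$$
In particular $2\zeta+2\xi\in\Sigma_{j+1}$. We claim that
$$\Phi_j(\zeta)=\Phi_{j+1}(2\zeta+2\xi).$$
For large $\operatorname{Re}\zeta$ both sides solve the same equation and are asymptotic to $\exp(\zeta/2^j)$, so they agree. The identity theorem extends this to the half-strip. Therefore a point whose $\Phi_j$-coordinate is within $c$ of $L+\mathrm i2^j\omega$ has $\Phi_{j+1}$-coordinate within $3c$ of $2L+\mathrm i2^{j+1}\omega$.

**The algorithm.** Start at $\Phi_0(L+\mathrm i\omega)=\exp(L+\mathrm i\omega)-\theta_1$. For $j=1,\dots,J$, move the target $\zeta$ along the centre line of $\Sigma_j$ from real part $2L$ to real part $L$. Use increments of at most $c$, with one Newton step for each. On level $J$ continue to real part $0$. By (5) the coordinate error is at most $4c$ before each step and at most $c/2$ after it. This takes $O(sL/c)$ steps. Further steps with the target fixed reduce the error geometrically.

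**Precision.** In the part of $\Sigma_j$ with $-1\le\operatorname{Re}\zeta\le2L+1$, Lemma 7(a) bounds $\Phi_j$ and $v_0,\dots,v_j$ by $2^{\mathrm{poly}}$. Differentiating the recursion bounds $v_j'$ by $2^{\mathrm{poly}}$, so $|\Phi_j'|=|v_j/v_j'|\ge2^{-\mathrm{poly}}$. Near the path, Cauchy's estimate gives $|\Phi_j'|\le2^{\mathrm{poly}}$. Hence polynomially many digits, of the arithmetic and of $\omega$, keep the extra coordinate error of each step below $c/2$. For the same reason, polynomially many digits and final steps give accuracy $2^{-t}$. The algorithm is clocked, so it also halts in time when a strip contains a blocked line. □

### 4.3 The Jacobian at random points

Let $\psi_e=\partial v_J/\partial\theta_e$ for each weight $e\le2^J$, and let $m=m_J$.

**Lemma 11 (Conditioning).** *Let $z_1,\dots,z_m$ be independent with law $\mathcal H_J(\theta)$. With probability at least $1-\delta$, the matrix $G=(\psi_e(z_l;\theta))_{l,e}$ is invertible and $\|G^{-1}\|\le2^{\mathrm{poly}(s,\log R)/\delta}$.*

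*Proof.* Differentiating (4) with respect to $\theta_e$ gives
$$\rho^{e-2^J}\psi_e(\rho z;\theta)=\psi_e(z;\theta^\rho).$$
As $\rho\to\infty$ the right side tends to $\psi_e(z;0)$. This equals $2^{J-j-1}z^{2^J-e}$ for $e=e(j,I)$, and $2^Jz^{2^J-1}$ for $e=1$. So $\psi_e(z;\theta)$ has degree exactly $2^J-e$ in $z$, and its leading coefficient is at least $1$.

Let $z$ have law $\mathcal H_J(\theta)$. Since $v_J$ is monic, Jensen's formula gives, for every $a\in\mathbb C$,
$$\mathbb E\log|z-a|=\frac1{2^J}\cdot\frac1{2\pi}\int_0^{2\pi}\log|v_J(a)-\exp(\mathrm i\varphi)|\,d\varphi\ge0.$$
Factoring a nonzero polynomial $P$ into linear factors, we obtain
$$\mathbb E\log|P(z)|\ge\log|\text{leading coefficient of }P|.\tag{6}$$

Order the columns of $G$ by increasing weight. Let $G_k$ be the minor on rows and columns $k,\dots,m$, with $G_{m+1}=1$. If $G_{k+1}\ne0$, the leading coefficient of $G_k$ as a polynomial in $z_k$ is $G_{k+1}$ times a number that is at least $1$. This is where we use the distinctness of the degrees. By (6), $\mathbb E\log|G_k|\ge\mathbb E\log|G_{k+1}|$. Downward induction gives
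$$\mathbb E\log|\det G|\ge0.$$

By Corollary 9, all minors of $G$ have modulus at most $\exp U$, where $U=\mathrm{poly}(s,\log R)$. Thus $U-\log|\det G|$ is nonnegative and has mean at most $U$. By Markov's inequality, $|\det G|\ge\exp(-U/\delta)$ with probability at least $1-\delta$. Cramer's rule finishes the proof. □

## 5 Low dimensional Circuit Reconstruction

**Theorem 12.** *Given $s,R,t,\delta$ and a numerical blackbox for $v_s(z;\theta)$, where $\|\theta\|\le R$, a randomized algorithm finds $\hat\theta$ with $\|\hat\theta-\theta\|\le2^{-t}$ with probability at least $1-\delta$. Its running time is $\mathrm{poly}(s,\log R,t,1/\delta)$.*

### 5.1 The algorithm

We use Section 4 with the bound $R+1$ in place of $R$, and with failure probability $\delta'=\delta/(2(s+1)^4)$. Choose $Q=2^{\mathrm{poly}(s,\log R,1/\delta)}$ that exceeds both $2^{s+4}H^2$ and the bound of Lemma 11, and that has the following property. Suppose $\|\chi\|\le R+1$ and $|v_J(z_l;\chi)|=1$ for $l\le m_J$. Then the map $F(\vartheta)=(v_J(z_l;\vartheta))_l$ satisfies
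$$\|DF(\vartheta)\|\le Q,\qquad\|DF(\vartheta)-DF(\chi)\|\le Q\|\vartheta-\chi\|\qquad\text{whenever }\|\vartheta-\chi\|\le1/Q.\tag{7}$$
Corollary 9 allows this choice. Having fixed $Q$, put
$$T=4^tQ^{30},\qquad\rho_J=T^{1/2^J},\qquad\theta^{(J)}=(\rho_J^{-e}\theta_e)_{e\le2^J}.$$
Stage $J$ receives a guess $\chi$ for $\theta^{(J)}$ and improves it.

> **Algorithm 1: Chain Reconstruction (CR).** Start with $\chi=0$. For $J=0,\dots,s$:
>
> **CR-1.** Sample $z_1,\dots,z_{m_J}$ independently from $\mathcal H_J(\chi)$. Define $F$ as above and put $G=DF(\chi)$.
>
> **CR-2.** Query the blackbox at each $\rho_Jz_l$. Divide the answer by $T^{2^{s-J}}$, and let $o_l$ be the $2^{s-J}$-th root of the result that is closest to $v_J(z_l;\chi)$.
>
> **CR-3.** Put $\chi'=\chi+G^{-1}(\mathbf o-F(\chi))$ and $\chi''=\chi'+G^{-1}(\mathbf o-F(\chi'))$.
>
> **CR-4.** If $J<s$, the next guess has entries $\rho_{J+1}^e\chi''_e$ for $e\le2^J$, and $0$ for $2^J<e\le2^{J+1}$. If $J=s$, output $\hat\theta_e=\rho_s^e\chi''_e$.

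### 5.2 Correctness

*Proof of Theorem 12.* We show that every stage begins with
$$\|\chi-\theta^{(J)}\|\le\eta:=Q^3T^{-1/2}.\tag{8}$$
This holds for $J=0$, because $\|\theta^{(0)}\|\le R/T$.

Assume (8) at stage $J$. Then $\|\chi\|\le R+1$, so Lemmas 10 and 11 apply to $\chi$. Over all stages they are invoked at most $2(s+1)^4$ times. Hence, except with total probability $\delta$, every sample is accurate and $\|G^{-1}\|\le Q$ at every stage. We first analyse a stage with exact samples and exact arithmetic.

**The observations.** Let $y_l=v_J(z_l;\theta^{(J)})$. By (4), $v_J(\rho_Jz_l;\theta)=Ty_l$. By (7),
$$|y_l-v_J(z_l;\chi)|\le Q\eta\le Q^{-11}.$$
In particular $|Ty_l|\ge T/2>H^2$. Lemma 7(b) now gives
$$v_s(\rho_Jz_l;\theta)=(Ty_l\exp\xi)^{2^{s-J}},\qquad|y_l\exp\xi-y_l|\le8\Lambda/T,$$
with $\xi=0$ when $J=s$. The roots considered in CR-2 are at least $2^{-s}$ apart, so the one selected is the one near $y_l\exp\xi$. Querying with tolerance $T^{-2}$, we get
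$$\|\mathbf o-F(\theta^{(J)})\|\le\nu,\qquad\text{where }\nu=\begin{cases}Q/T&\text{if }J<s,\\T^{-3/2}&\text{if }J=s.\end{cases}$$

**The corrections.** Let $\|\vartheta-\chi\|\le2\eta$ and $\vartheta^+=\vartheta+G^{-1}(\mathbf o-F(\vartheta))$. Then
$$\vartheta^+-\theta^{(J)}=G^{-1}\big(\mathbf o-F(\theta^{(J)})\big)+G^{-1}\big(F(\theta^{(J)})-F(\vartheta)-G(\theta^{(J)}-\vartheta)\big).$$
So (7) gives
$$\|\vartheta^+-\theta^{(J)}\|\le Q\nu+2Q^2\eta\,\|\vartheta-\theta^{(J)}\|.$$
Here $2Q^2\eta\le1/2$ and $Q\nu\le\eta/2$. Thus $\chi'$ is within $\eta$ of $\theta^{(J)}$, and hence within $2\eta$ of $\chi$. Applying the inequality twice yields
$$\|\chi''-\theta^{(J)}\|\le2Q\nu+4Q^4\eta^3=2Q\nu+4Q^{13}T^{-3/2}.\tag{9}$$

**The next stage.** For $J<s$ the bound (9) is at most $3Q^2/T$. For $e\le2^J$ we have $\theta_e^{(J+1)}=\rho_{J+1}^e\theta_e^{(J)}$ and $\rho_{J+1}^e\le T^{1/2}$. So these entries of the next guess have error at most $3Q^2T^{-1/2}\le\eta/2$. For $e>2^J$ the guess is $0$, and $|\theta_e^{(J+1)}|\le RT^{-1/2}\le\eta/2$. This proves (8) for stage $J+1$, with a factor of two to spare.

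For $J=s$ the bound (9) is at most $Q^{14}T^{-3/2}$. Since $\rho_s^e\le T$, the output has error at most $Q^{14}T^{-1/2}\le2^{-t-1}$.

**Running time.** By Lemma 8 and Corollary 9, small errors in the $z_l$ and in $\rho_J$ are magnified in $\mathbf o$, $F$ and $G$ by a factor of at most $T\cdot2^{\mathrm{poly}(s,\log R)}$. Also $\|G^{-1}\|\le Q$, and $\log T$ is polynomial. So polynomially many digits keep the total rounding error of a stage within the spare factor of two. Each stage needs only (8), so rounding errors do not accumulate across stages. The roots and powers in CR-2 and CR-4 are computed through logarithms in polynomial time. □

## 6 The Circuit Reconstruction algorithm

### 6.1 Reduction to low dimensional reconstruction

**Proposition 13.** *Given a numerical blackbox for an $h$-bounded circuit, in time $\mathrm{poly}(n,s,h,t)$ we can approximate, to within $2^{-t}$, an admissible $\sigma$ and all coefficients of the corresponding system (3). The success probability is at least $9/10$.*

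*Proof.* Let $\mathcal Y\subset\mathbb Z^{n-1}$ consist of $\mathbf 0$, the unit vectors, their negatives, and the sums of two distinct unit vectors. For each admissible $\sigma$ and each $\mathbf y\in\mathcal Y$, system (3) gives
$$f(X,\mathbf y)=v_s(\sigma X;\theta(\mathbf y)),\qquad\|\theta(\mathbf y)\|\le R=2^{\mathrm{poly}(n,s,h)}.$$

First query at $(2^q,\mathbf 0)$ with precision $q$, for a sufficiently large polynomial $q$. Lemma 7(b) with $j=0$ gives
$$f(2^q,\mathbf 0)=\Big(2^q\sigma\big(1+O(\Lambda2^{2h-q})\big)\Big)^{2^s}.$$
So any $2^s$-th root of the answer, divided by $2^q$, approximates some admissible $\sigma$ to $q-\mathrm{poly}(n,s,h)$ binary digits. Fix this $\sigma$ for all $\mathbf y$.

By Lemma 8, querying $f$ at an accurate approximation of $(z/\sigma,\mathbf y)$ simulates a numerical blackbox for $v_s(z;\theta(\mathbf y))$. The accuracy needed in $\sigma$ is polynomial and can be bounded in advance. Apply Theorem 12 to each $\mathbf y\in\mathcal Y$, with $\delta=1/(10|\mathcal Y|)$.

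Each $\theta_e(\mathbf Y)$ is a polynomial of degree at most two, and the coefficients of these polynomials are the coefficients of the $E_j$. Interpolation on $\mathcal Y$ recovers them and magnifies errors by only a constant factor. □

*Proof of Theorem 2.* Output system (3) with the approximate coefficients. It has total size $O(s(n+s)^2)$. At a point $(x,\mathbf y)$ of norm at most $2^p$, the true chain has parameters of modulus at most $2^{\mathrm{poly}(n,s,h,p)}$. Our approximations change these parameters, and the value $z=\sigma x$, by $O(n^24^p2^{-t})$. For a large enough $t=\mathrm{poly}(n,s,h,p)$, Lemma 8 gives the stated bound. □

### 6.2 Random circuits satisfy the nondegeneracy condition

Now let the circuit have integer coefficients. The coefficients of (3) involve the numbers $\sigma_j$, which need not be rational, so we must rescale before rounding. For $0\le j<s$, let $r_j$ be the constant term of $\tilde E_j$ in (1). Call the circuit *nondegenerate* if its leading coefficients and all the $r_j$ are nonzero.

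**Lemma 14.** *A circuit with independent uniform coefficients from $S$ is nondegenerate with probability at least $1-(3s+1)/|S|$.*

*Proof.* Some leading coefficient vanishes with probability at most $(2s+1)/|S|$. Suppose none does. Fix $j$, and fix all coefficients except the constant term $a$ of $A_{j+1}$. If $j=s-1$, let $a$ be the constant term of the output combination instead.

By (2), no $\mu_k$ depends on $a$. Neither do $g_0,\dots,g_{j+1}$ or $u_0,\dots,u_j$. The polynomial $u_{j+1}$ depends on $a$ only through the summand $a/(2\alpha_{j+1})$, or $a/\gamma$ when $j=s-1$. By uniqueness of reduced expressions, $r_j$ is a nonconstant affine function of $a$. So $r_j=0$ with probability at most $1/|S|$. A union bound over $j$ finishes the proof. □

### 6.3 The overall algorithm

**Theorem 15.** *The conclusion of Theorem 1 holds for every nondegenerate ONF circuit with integer coefficients of modulus at most $2^h$.*

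*Proof.* Such a circuit is $h$-bounded. Run the algorithm of Proposition 13, and then carry out the following two steps.

**Rounding.** Put $\kappa_0=\sigma$, and let $\kappa_{j+1}=\sigma_{j+1}r_j$ be the constant term of $E_j$. Each $|\kappa_j|$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Define $\bar u_j=v_j/\kappa_j$. Then $\bar u_0=u_0$ and $\bar u_{j+1}=u_{j+1}/r_j$. By Lemma 5, the resulting system
$$\bar u_0=X+\bar E_{-1}(\mathbf Y),\qquad\bar u_{j+1}=\bar\lambda_j\bar u_j^2+\bar E_j(\mathbf Y,\bar u_0,\dots,\bar u_{j-1}),\qquad f=\kappa_s\bar u_s\tag{10}$$
has rational coefficients of polynomial bit length. Each of them is obtained from $1$, or from a coefficient of (3), by multiplying or dividing by at most three of the $\kappa_j$. So with $t$ a large enough polynomial, continued fractions recover (10) exactly.

**Factoring the gates.** It remains to compute each $\bar u_{j+1}$ with one new multiplication. We now take spans over $\mathbb Q$, so that $V_j=\mathrm{span}(1,\mathbf Y,\bar u_0,\dots,\bar u_j)$. Put $N_j=-\bar E_j/\bar\lambda_j$, so that $\bar u_j^2=N_j+\bar u_{j+1}/\bar\lambda_j$. It suffices to find, for each $j<s$, an element
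$$C\in V_{j-1}\quad\text{with}\quad C^2\equiv N_j\pmod{V_j}.\tag{11}$$
Indeed, we then have $(\bar u_j+C)(\bar u_j-C)\equiv\bar u_{j+1}/\bar\lambda_j\pmod{V_j}$, so this one product extends $V_j$ to $V_{j+1}$. Since $f\in V_s$, a triangular change of basis then gives an ONF circuit for $f$ with $s$ multiplications.

A solution of (11) exists. In the proof of Lemma 5 we had $w_j^2-C_j^2\in V_{j+1}$, and $w_j=b\bar u_j+b'$ for rationals $b\ne0$ and $b'$. Hence $(C_j/b)^2-N_j\in V_{j+1}$. This polynomial has degree below $2^{j+1}$ in $X$, so it lies in $V_j$.

To find a solution, consider any polynomial $W$ of degree at most two in $\mathbf Y,\bar u_0,\dots,\bar u_{j-1}$. Modulo $V_j$ it is congruent to a unique reduced quadratic form $[W]$. We compute $[W]$ by replacing each $\bar u_k^2$ with $N_k$ and discarding the affine part. We may assume that $C$ has no constant term in this basis. If $C$ is a linear form in $\mathbf Y$, then $[N_j]=C^2$, and we read off $C$.

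Otherwise write $C=c\bar u_k+C'$, where $c\ne0$ and $C'$ is a linear form in $\mathbf Y,\bar u_0,\dots,\bar u_{k-1}$. With $P=cC'$ and $q=c^2$, condition (11) reads
$$[N_j]=q\,[N_k]+2\bar u_kP+q^{-1}[P^2].\tag{12}$$
Neither $[N_k]$ nor $[P^2]$ involves $\bar u_k$. So $P$ can be read off from the terms of $[N_j]$ that contain $\bar u_k$. After multiplying by $q$, (12) becomes a system of equations of degree at most two in $q$. If they all vanish identically, take $q=1$. Otherwise there are at most two candidates. We try every $k<j$ and every candidate that is a nonzero rational square, and keep any $C$ that satisfies (11). This takes polynomial time, and it succeeds because a solution exists.

**Optimality.** Each nonscalar multiplication at most doubles the largest degree computed so far. Since $\deg f=2^s$, at least $s$ of them are necessary. □

Theorem 1 follows from Theorem 15 and Lemma 14.

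**Remark 16.** Suppose the leading coefficients of an integer circuit are all $\pm1$. Then no condition on the $r_j$ is needed. In the rounding step take $\kappa_j=\sigma^{2^j}$, which has modulus one. Then $\bar u_j$ is monic in $X$ and equals $\pm u_j$, and the rest of the proof is unchanged. In particular, every ONF circuit with coefficients in $\{-1,1\}$ can be reconstructed exactly from a numerical blackbox.

## 7 Conclusion

**Connection to lower bounds.** The algorithm of [GKQ14] grows out of a lower-bound technique, the dimension of the singular locus. Ours accompanies the most elementary lower bound for general circuits, namely that degree $d$ requires $\log_2d$ multiplications. Bounded circuits that meet this bound in $X$ can be learned numerically in the worst case, and random circuits meet it.

**Open problems.** What can be done for circuits with $s$ multiplications and degree at least $2^{s-k}$? We conjecture that approximate reconstruction of integer circuits from a numerical blackbox remains polynomial for every fixed $k$. For $k=s^{\Omega(1)}$ the class contains a high power of the output of any polynomial-size circuit, so we do not expect a polynomial-time algorithm there.

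It is also open whether random ONF circuits can be reconstructed over a large finite field, where there is no absolute value to guide the queries.
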